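# Finding Nash equilibria in bounded dimension is harder for three players than for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is finding a Nash equilibrium of a game with real payoffs harder for three players than for two? Crook and Pauly showed that two successive calls to an oracle for bimatrix games solve any finite game. We show that two and three players differ once the dimension of the set of equilibria is bounded. Solving three-player games whose equilibrium sets have dimension at most two is not Weihrauch reducible to solving bimatrix games with any fixed bound on that dimension. Nor is it reducible to solving bimatrix games with any fixed number of rows. The latter result is sharp: a fixed number of rows suffices for two players in each fixed dimension, and eight rows suffice for any number of players in dimension one. Our method also shows that finding roots of polynomials in the unit cube gets strictly harder with each variable, and that solving polynomial inequalities in the unit square gets strictly harder with each degree.

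## 1 Introduction

How complicated must a two-player game be if its equilibria are to solve a given three-player game? When payoffs are real numbers, no algorithm finds Nash equilibria even for two players, and the question is one about Weihrauch reducibility. Pauly [14] showed that the two-player problem has the degree $\mathrm{AoUC}^*$ of solving finitely many equations $bx=a$ in the unit interval. Crook and Pauly [6] proved
$$\mathrm{AoUC}^*\le_W \mathrm{Nash}\le_W \mathrm{AoUC}^*\star\mathrm{AoUC}^*$$
for the multiplayer problem, and asked whether additional players make it harder. They also noted that the irrational equilibria of three-player games do not provide a separation, because finding roots of univariate polynomials reduces to the two-player problem.

The source of the non-computability is degeneracy, since a unique equilibrium can always be computed [6]. We measure degeneracy by the dimension of the set of equilibria. We construct three-player games with $O(k)$ actions and two-dimensional equilibrium sets such that any Weihrauch reduction to the two-player problem must produce equilibrium sets of dimension $\Omega(\sqrt k)$. This does not decide whether the unrestricted problems are equivalent. It shows that the two calls of [6] cannot be improved to a single call that keeps the degeneracy bounded.

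The reason is tangency. The equilibria of a three-player game can form a thin horn around a polynomial curve, and ever smaller perturbations of the payoffs can prescribe the coefficients of this curve one after another. The equilibria of a bimatrix game form a finite union of simplices. We show that a single simplex has to follow the horn into its tip, and that it needs one degree of freedom for each coefficient.

## 2 Degeneracy in games & dimension in choice principles

That three players can do arithmetic goes back to Bubelis [5]. It underlies Datta's universality theorem for totally mixed equilibria [8] and the FIXP-completeness theorem of Etessami and Yannakakis [9]. Our games use copying gadgets of the kind familiar from [5, 7, 9]. We give the construction in full, because we need to control all equilibria, including the auxiliary probabilities.

Dimension has been studied for several choice principles. For connected sets, the dimension of the ambient cube is irrelevant from two onwards [3]. For convex sets, Le Roux and Pauly [12] obtained a strict hierarchy $\mathrm{XC}_n$. Their large radius principle passes to a limit of oracle instances, as we will do.

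The closest precedent for our separation is the theorem of Kihara and Pauly [11] that $\mathrm{XC}_1\star\mathrm{AoUC}\not\le_W\mathrm{XC}_n$ for all $n$. There, the second instance may depend on the first answer in an arbitrary continuous way, and the oracle is convex. Our hard instances are finite games, and our oracles may be unions of any number of polytopes.

For polynomials, Crook and Pauly [6] showed that finding a root of one univariate polynomial cannot solve $\mathrm{AoUC}\times\mathrm C_2$. They also showed that two multivariate root finding tasks can be merged by using disjoint variables. We extend the first result to every number of variables, which shows that extra variables are unavoidable in the second.

## 3 Computable analysis and semialgebraic sets

We refer to [2] for background. A name of a real $x$ is a sequence of rationals $q_i$ with $|q_i-x|<2^{-i}$. As the inequalities are strict, we have:

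**(O)** If $z_i\to z$ in $\mathbb R^n$, then every name of $z$ is the limit of a sequence of names of the $z_i$.

A reduction $f\le_W g$ consists of computable maps $H$ and $K$. If $p$ names an instance of $f$, then $H(p)$ names an instance of $g$. If $q$ names any solution of the latter, then $K(p,q)$ names a solution of the former. All our non-reductions hold even if $H$ and $K$ are merely continuous.

We write $f^n$ for $n$ parallel calls, $f^*$ for finitely many parallel calls, $f\star g$ for a call to $g$ followed by a call to $f$, and $f^{(n)}$ for $n$ successive calls. We use all-or-unique choice $\mathrm{AoUC}$ in the following equivalent form [10, Proposition 8]: given $0\le a\le b$, find $x\in[0,1]$ with $bx=a$. The problem $\mathrm C_2$ receives a real $c$, and may answer $0$ if $c\le0$ and $1$ if $c\ge 0$. It has no continuous realizer.

From real algebraic geometry [1] we use cylindrical decomposition, triangulation, Hardt's triviality theorem and the following facts.

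**(S1)** Sets that are first-order definable in the real field are semialgebraic. Sentences with real algebraic parameters are decidable, and a non-empty set defined with such parameters contains an algebraic point.

**(S2)** If $A\neq\emptyset$ is semialgebraic, then $\dim(\overline A\setminus A)<\dim A$ [1, Proposition 2.8.13].

**(S3)** If $A\subseteq\mathbb R^N\times[0,1]^n$ is semialgebraic, then every Hausdorff limit of non-empty compact fibres $A_c\subseteq[0,1]^n$ is semialgebraic [4, 13].

## 4 Overview of our results

**Definition 1.** $\mathrm{Nash}_r$ is the problem of finding an equilibrium of a finite $r$-player game. Its restriction to games whose set of equilibria has dimension at most $d$ is $\mathrm{Nash}_r[d]$. The restriction of $\mathrm{Nash}_2$ to games with at most $m$ rows and any number of columns is $\mathrm{Bim}_m$.

An instance of $\mathrm{Pol}$ is a finite list of finite systems of non-strict polynomial inequalities in some number $n$ of variables. A solution is a point of $[0,1]^n$ that satisfies at least one of the systems, and a solution is promised to exist. $\mathrm{Lin}$ is the restriction to linear inequalities. $\mathrm{Pol}[d]$ and $\mathrm{Lin}[d]$ are the restrictions to solution sets of dimension at most $d$.

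$\mathrm{BPIneq}_n$ is the case of one system in $n$ variables, and $\mathrm{BPIneq}_{n,e}$ also bounds the total degrees by $e$. $\mathrm{BMRoot}_n$ is the case of one equation in $n$ variables.

An instance consists of a discrete *format* and a real coefficient vector $c$. For a fixed format, the solution sets $F(c)$ have a closed semialgebraic graph. Hence $F$ is upper semicontinuous: any neighbourhood of $F(c)$ contains $F(c')$ for all $c'$ near $c$.

In [6], $\mathrm{BPIneq}$ and $\mathrm{BMRoot}$ also accept unsolvable instances, and may then return anything. This does not affect the degrees. We can add the constant $\max(0,-\max_x\min_iP_i(x))$ to each polynomial of a system, and replace the polynomial $P$ of an equation by $P^2-\min_xP(x)^2$.

**Observation 2.** The following reductions hold:

1. $\mathrm{Nash}_r[d]\le_W\mathrm{Pol}[d]$ and $\mathrm{Nash}_2[d]\le_W\mathrm{Lin}[d]$.
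2. $\mathrm{Bim}_m\le_W\mathrm{Lin}[2m-2]$.
3. $\mathrm{Lin}[d]\times\mathrm{Lin}[d']\le_W\mathrm{Lin}[d+d']$.

*Proof.* For (1), use one system for each choice of allowed actions. It states that the allowed actions are best responses and that the others have probability $0$. For two players these systems are linear.

For (2), keep only the systems that allow at most $m$ columns. One of them is solvable. Indeed, the payoff differences between the rows form a vector in $\mathbb R^{m-1}$, so by Carathéodory's theorem they can be reproduced with at most $m$ of the columns played in a given equilibrium.

For (3), use disjoint variables. ∎

Our main result is the following.

**Theorem 3.** For all $d$ we have $\mathrm{Nash}_3[2]\not\le_W\mathrm{Lin}[d]$, and hence $\mathrm{Nash}_3[2]\not\le_W\mathrm{Nash}_2[d]$. If $k>d(d+1)$, this already holds for games with at most $6k+9$ actions per player.

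Adding a player with a single action changes nothing, so $\mathrm{Nash}_2[d]<_W\mathrm{Nash}_3[d]$ for every $d\ge2$. With boundedly many rows as the benchmark, we can locate the threshold exactly.

**Theorem 4.** Let $r\geq2$. There is an $m$ with $\mathrm{Nash}_r[d]\le_W\mathrm{Bim}_m$ if and only if $r=2$ or $d\le1$. For $d\le 1$ we can take $m=8$.

For polynomials we obtain two hierarchies.

**Theorem 5.** $\mathrm{BMRoot}_n<_W\mathrm{BPIneq}_n<_W\mathrm{BMRoot}_{n+1}$ for all $n\ge1$.

**Theorem 6.** In one variable, $\mathrm{BPIneq}_{1,2}\equiv_W\mathrm{BPIneq}_1\equiv_W\mathrm{Pol}[1]\equiv_W\mathrm{Lin}[1]$. In two variables, $\mathrm{BPIneq}_{2,e}<_W\mathrm{BPIneq}_{2,e+1}$ for all $e\ge1$, and $\mathrm{BPIneq}_2\not\le_W\mathrm{Lin}[d]$ for all $d$.

## 5 Lower bounds

In Subsection 5.1 we turn a reduction into a tree of nested semialgebraic sets. Counting the dimensions of these sets gives Theorem 5 in Subsection 5.2. In the remaining subsections we instead count the dimensions of families of simplices or arcs inside these sets.

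### 5.1 The limit of a reduction

A *tree* is a set of finite sequences closed under prefixes. Its root is the empty sequence $\epsilon$, and $wa$ denotes a child of $w$.

**Definition 7.** Let $(T_w)$ be closed subsets of a Euclidean space, indexed by a tree. A problem $f$ *contains* $(T_w)$ if there are non-empty sets $U_w$ of instances, all of one format, and a continuous map $\pi$ such that:

- $U_\epsilon$ consists of a single *root instance*;
- $U_w\subseteq\overline{U_{wa}}$ for every child $wa$ of $w$;
- $\pi$ maps every solution of every instance in $U_w$ into $T_w$.

Given a reduction $H,K$ to $\mathrm{Pol}$, we write $G(p)$ for the solution set of the instance named by $H(p)$.

**Lemma 8.** Let $f$ contain $(T_w)$, let continuous maps $H,K$ reduce $f$ to $\mathrm{Pol}$, and let $p$ name the root instance. Then there are non-empty compact semialgebraic sets $S_w$ and a map $\kappa$ on $S_\epsilon$, not necessarily continuous, such that
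$$S_\epsilon=G(p),\qquad S_{wa}\subseteq S_w,\qquad \kappa(S_w)\subseteq T_w .$$
Each $S_w$ is a Hausdorff limit of solution sets of instances with the format of $H(p)$. If this format is linear, each $S_w$ is a finite union of polytopes.

*Proof.* For each $w$ we construct names $p^w_i$ of instances in $U_w$ such that $p_i^w\to p$ and the sets $G(p^w_i)$ converge to some set $S_w$. Start with $p_i^\epsilon=p$.

By (O), names of instances in $U_{wa}$ come arbitrarily close to $p^w_i$. By continuity of $H$ and upper semicontinuity, we can choose such a name $p_i^{wa}$ within $1/i$ of $p^w_i$ so that $G(p_i^{wa})$ lies in the $1/i$-neighbourhood of $G(p_i^w)$. For large $i$, the format of $H(p_i^{wa})$ is that of $H(p)$. The non-empty compact subsets of a cube form a compact space, so we can pass to a subsequence along which $G(p^{wa}_i)$ converges. The limit $S_{wa}$ is contained in $S_w$, and is semialgebraic by (S3).

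Fix a name $q_z$ for each $z\in S_\epsilon$. Let $\kappa(z)$ be the image under $\pi$ of the point named by $K(p,q_z)$. If $z\in S_w$, there are $z_i\in G(p_i^w)$ with $z_i\to z$, and by (O) they have names $q_i\to q_z$. Each $K(p_i^w,q_i)$ names a point of $\pi^{-1}(T_w)$. Since $K$ is continuous and $T_w$ is closed, $\kappa(z)\in T_w$.

For a linear format, each solution set is a union of $M$ convex hulls of $V$ points, where $M$ and $V$ depend only on the format. Along a subsequence all $MV$ points converge, so the limit has the same form. ∎

**Lemma 9.** Consider a tree in which each node of length less than $k$ has uncountably many children. Let $Y_w$, for $|w|\le k$, be semialgebraic sets with $Y_{wa}\subseteq Y_w$. Let $X\subseteq Y_\epsilon$ be an arbitrary set that meets every $Y_w$ with $|w|=k$, and satisfies $X\cap Y_{wa}\cap Y_{wb}=\emptyset$ whenever $a\ne b$. Then $\dim Y_\epsilon\ge k$.

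*Proof.* Suppose that $|w|<k$ and that $X\cap Y_w$ is contained in a semialgebraic set $Z$. Call $a$ *wide* if there is an open rational ball $B$ such that $B\cap Z$ meets $X$ and is contained in $Y_{wa}$. No ball can serve two values of $a$, so some $a$ is not wide.

For this $a$, put $A=Z\setminus Y_{wa}$. Every point of the non-empty set $X\cap Y_{wa}$ lies in $\overline A\setminus A$. By (S2), this semialgebraic set has smaller dimension than $Z$. Starting from $Z=Y_\epsilon$, we can thus lower the dimension $k$ times and still have a non-empty set. ∎

### 5.2 The number of variables

**Proposition 10.** If continuous maps reduce $\mathrm{AoUC}^k$ to $\mathrm{Pol}$, and $p$ names the instance in which all numbers are $0$, then $\dim G(p)\ge k$.

*Proof.* For $w\in[0,1]^j$ with $j\le k$, let $T_w=\{w\}\times[0,1]^{k-j}$. Let $U_w$ consist of the instances with $b_i>0$ and $a_i=w_ib_i$ for $i\le j$, and $a_i=b_i=0$ for $i>j$. This shows that $\mathrm{AoUC}^k$ contains $(T_w)$. The sets $S_{wa}$ and $S_{wb}$ from Lemma 8 are disjoint for $a\ne b$, as their images under $\kappa$ are. Apply Lemma 9 with $Y_w=S_w$ and $X=S_\epsilon$. ∎

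The next lemma is due to Pecker [15]. We include the short proof.

**Lemma 11.** For each $m\ge1$ we can compute an integer polynomial $\Pi_m(t,z_1,\dots,z_m)$ that has a root $t\ge0$ if and only if all $z_i\ge 0$. Every such root satisfies $t\le2\sum_i z_i$.

*Proof.* Let $\Pi_1=t-z_1$. Given $z_1,\dots,z_{m+1}$, put $s=\sum_i z_i$ and $z_i'=z_{i+1}(z_1+\dots+z_i)$ for $i\le m$. Define
$$\Pi_{m+1}(t,z)=\Pi_m\big((t-s)^2,z'\big).$$
All $z_i'$ are non-negative exactly when no two of the $z_i$ have opposite signs. If all $z_i\ge0$, then $\Pi_m(\cdot,z')$ has a root $u\ge0$, and we can take $t=s+\sqrt u$.

Conversely, let $t\ge0$ be a root. Then all $z_i'\ge0$, and $(t-s)^2\le2\sum z_i'=s^2-\sum z_i^2$. This rules out $s<0$. Hence all $z_i\ge0$, and $t\le 2s$. ∎

*Proof of Theorem 5.* The first reduction is trivial. For the second, given $P_1,\dots,P_m$, compute a positive upper bound $A$ for $2\sum P_i$ on the cube. Then ask for a root of $\Pi_m(Ax_{n+1},P_1(x),\dots,P_m(x))$.

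The polynomial $\sum_i(b_ix_i-a_i)^2$ shows that $\mathrm{AoUC}^{n+1}\le_W\mathrm{BMRoot}_{n+1}$. By Proposition 10, the second reduction is therefore strict.

To separate the first two problems we use $\mathrm{AoUC}^n\times\mathrm C_2$. It reduces to $\mathrm{BPIneq}_n$ through the equations $b_ix_i=a_i$ for $i\geq2$, together with
$$(3x_1-1)(3x_1-2)\ge0,\qquad c(2x_1-1)\ge0,\qquad (3b_1x_1-a_1)\big(b_1(3x_1-2)-a_1\big)=0 .$$
If $x_1\le1/3$, the two remaining answers are $3x_1$ and $0$. If $x_1\ge 2/3$, they are $3x_1-2$ and $1$.

Suppose that it also reduces to $\mathrm{BMRoot}_n$. We conclude as Crook and Pauly do for $n=1$. Fixing any name of an instance of $\mathrm C_2$ leaves a continuous reduction of $\mathrm{AoUC}^n$. By Proposition 10, it sends the zero instance to a polynomial with an $n$-dimensional zero set, that is, to the zero polynomial. Answering with the origin then yields a continuous realizer of $\mathrm C_2$, which does not exist. ∎

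### 5.3 Horns

We say that a subset of the $(x,y)$-plane *reaches the axis* if it contains points with arbitrarily small positive $x$. If a finite union reaches the axis, so does one of its members.

**Definition 12.** A tree $(T_w)$ of closed subsets of the plane is a *horn tree of depth $k$* if:

1. each node $w$ of length less than $k$ has uncountably many children, and $T_{wa}\cap T_{wb}$ does not reach the axis for $a\neq b$;
2. each node $w$ of length $k$ has children $wt$ for arbitrarily small $t>0$, and $x=t$ on $T_{wt}$.

Let $S_w$ and $\kappa$ be obtained from a horn tree by Lemma 8. By (2), $\kappa(S_w)$ reaches the axis whenever $|w|=k$.

**Lemma 13.** In this situation, let $(C_y)_{y\in Y}$ be a semialgebraic family of sets. Suppose that each $S_w$ with $|w|=k$ contains some $C_y$ for which $\kappa(C_y)$ reaches the axis. Then $\dim Y\ge k$.

*Proof.* The sets $Y_w=\{y\in Y\mid C_y\subseteq S_w\}$ are semialgebraic by (S1). Let $X$ consist of those $y\in Y_\epsilon$ for which $\kappa(C_y)$ reaches the axis. If $|w|<k$ and $y\in Y_{wa}\cap Y_{wb}$ with $a\ne b$, then $\kappa(C_y)\subseteq T_{wa}\cap T_{wb}$, so $y\notin X$. Now Lemma 9 applies. ∎

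**Proposition 14.** Let $f$ contain a horn tree of depth $k$, let continuous maps reduce $f$ to $\mathrm{Lin}$, and let $p$ name the root instance. Then $d=\dim G(p)$ satisfies $d(d+1)\ge k$.

*Proof.* Each $S_w$ is a finite union of polytopes of dimension at most $d$. It is therefore a finite union of convex hulls of $d+1$ points. If $|w|=k$, the image of one of these hulls under $\kappa$ reaches the axis. Apply Lemma 13 with $Y=S_\epsilon^{\,d+1}$, where $C_y$ is the convex hull of the tuple $y$. ∎

Our main example is the *standard horn tree*. For $w=(a_0,\dots,a_{j-1})\in[0,\frac12]^j$ with $j\le k$, let
$$T_w=\Big\{(x,y)\ \Big|\ 0\le x\le\tfrac12,\quad 0\le y-\sum_{i<j}a_ix^i\le x^j\Big\}.$$
In particular, $T_\epsilon=[0,\frac12]\times[0,1]$. For $|w|=k$ and $0<t\le\frac12$, let $T_{wt}=T_w\cap\{x=t\}$.

These sets are nested, because $a_jx^j+x^{j+1}\le x^j$. If $|w|=j<k$ and $a<b$, then a point of $T_{wa}\cap T_{wb}$ satisfies $bx^j\le ax^j+x^{j+1}$. So $x=0$ or $x\ge b-a$, and we have a horn tree of depth $k$.

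### 5.4 Three-player games

Let $Q_1,\dots,Q_N$ be polynomials of degree at most $2$ in $v_1,\dots,v_N$. Put $\mu(v)=\max(0,Q_1(v),\dots,Q_N(v))$. We call a vector $v\ge0$ with $\sum v_i\le N+1$ *stationary* if
$$v_i>0\ \Rightarrow\ Q_i(v)=\mu(v),\qquad\qquad \textstyle\sum_i v_i<N+1\ \Rightarrow\ \mu(v)=0 .$$

**Lemma 15.** From $Q_1,\dots,Q_N$ we can compute a three-player game with $N+1$, $2N+1$ and $2N+1$ actions, whose payoffs depend continuously on the coefficients. An affine map that depends only on $N$ sends its equilibria bijectively to the stationary vectors.

*Proof.* Each player has an idle action with payoff $0$. We refer to the other actions by their probabilities. For $1\le i\le N$, these are $v_i/(N+1)$ for Player 1, $\alpha_i$ and $\hat\beta_i$ for Player 2, and $\beta_i$ and $\hat\alpha_i$ for Player 3.

Any function that is affine in the strategy of each opponent is the expected payoff of an action in a suitable game. Let $\eta=1/(8N)$ and $e_i=\eta(1+v_i/(N+1))\in[\eta,2\eta]$. We prescribe these expected payoffs:

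| action | $\alpha_i$ | $\hat\alpha_i$ | $\beta_i$ | $\hat\beta_i$ |
|---|---|---|---|---|
| payoff | $\hat\alpha_i-\eta$ | $e_i-\alpha_i$ | $\hat\beta_i-\eta$ | $e_i-\beta_i$ |

Put $v_i'=(N+1)(\alpha_i/\eta-1)$ and $v_i''=(N+1)(\beta_i/\eta-1)$. The $i$-th action of Player 1 pays $Q_i$, with each linear monomial $v_j$ replaced by $v_j'$ and each quadratic monomial $v_jv_l$ by $v_j'v_l''$.

Consider an equilibrium. If $\alpha_i>2\eta$, then $\hat\alpha_i$ has negative payoff and is not played. Then $\alpha_i$ has negative payoff too, a contradiction. Thus all $\alpha_i\le2\eta$, and so Player 2 plays the idle action or some $\hat\beta_j$. These pay at most $2\eta$. Hence $\alpha_i$ pays at most $2\eta$, which gives $\hat\alpha_i\le3\eta$. Symmetrically, $\beta_i\le2\eta$ and $\hat\beta_i\le3\eta$.

As $5\eta N<1$, Players 2 and 3 both play their idle actions. So all their actions pay at most $0$, and those played pay exactly $0$. We obtain $\alpha_i\ge e_i>0$, hence $\hat\alpha_i=\eta$, hence $\alpha_i=e_i$. Likewise $\hat\beta_i=\eta$ and $\beta_i=e_i$.

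Conversely, these values make Players 2 and 3 indifferent between all their actions. They give $v'=v''=v$, so Player 1 plays a best response exactly if $v$ is stationary. ∎

**Proposition 16.** For $k\ge1$, the restriction of $\mathrm{Nash}_3[2]$ to at most $6k+9$ actions per player contains the standard horn tree of depth $k$.

*Proof.* Take parameters $a_0,\dots,a_{k-1},t\in[0,\frac12]$ and $\lambda_1,\dots,\lambda_{k+1}\in[0,1]$. We use the $N=3k+4$ variables
$$x,\quad y,\quad o,\quad p_1,\dots,p_k,\quad s_1^-,\dots,s_k^-,\quad s_0^+,\dots,s_k^+ .$$
Write $p_0=\lambda_0=1$ and $\ell_j=\sum_{i<j}a_ip_i$. We apply Lemma 15 to
$$\begin{aligned}
Q_{p_i}&=xp_{i-1}-p_i, & Q_o&=x-\tfrac12-o,\\
Q_{s_j^-}&=\lambda_j(\ell_j-y)-s_j^-, & Q_x&=\lambda_{k+1}(t-x)-o,\\
Q_{s_j^+}&=\lambda_j(y-\ell_j-p_j)-s_j^+,\qquad & Q_y&=\textstyle\sum_js_j^--\sum_js_j^+ .
\end{aligned}$$
For a node $w$, let $U_w$ consist of the games in which $(a_0,\dots,a_{k-1},t)$ begins with $w$, and $\lambda_j>0$ exactly for $j\le|w|$. The parameters beyond $w$ are multiplied by $0$, so they do not affect the game. Hence $U_\epsilon$ is a singleton, and letting $\lambda_{|w|+1}\to0$ shows $U_w\subseteq\overline{U_{wa}}$.

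We determine the stationary vectors for a game in $U_w$. Each variable $g$ other than $x$ and $y$ has $Q_g=E_g-g$ for some expression $E_g$. Stationarity gives $g=\max(0,E_g-\mu)$.

Suppose that $\mu>0$. If $x>0$, then $Q_x>0$, so $x<t$. In any case $x\le\frac12$, and therefore $o=0$, $p_i\le2^{-i}$, $\ell_j\le1$ and $s_j^-\le1$. If $y>0$, then some $s_j^-$ is positive, so $y<\ell_j$. In any case $y\le1$, and therefore $s_j^+\le1$. The variables now sum to at most $N$, which contradicts $\mu>0$.

So $\mu=0$, and $p_i=x^i$. If $x>\frac12$, then $o>0$ and $Q_x<0$, which is impossible. Thus $x\le\frac12$ and $o=0$. If $\lambda_{k+1}>0$, the conditions on $Q_x$ force $x=t$.

The intervals $[\ell_j,\ell_j+x^j]$ for $0\le j\le\min(|w|,k)$ are nested. If $y$ lies below the last one, then some $s_j^-$ is positive and all $s_j^+$ vanish, so $Q_y>0$. If $y$ lies above it, then $y>0$ and $Q_y<0$. Both are impossible, so $(x,y)\in T_w$ and all $s_j^\pm$ vanish.

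Conversely, every $(x,y)\in T_w$ extends to a stationary vector by $p_i=x^i$ and $o=s_j^\pm=0$. The set of equilibria is thus semialgebraically homeomorphic to $T_w$, and has dimension at most $2$. We let $\pi$ read off $(x,y)$. ∎

Theorem 3 follows from Propositions 14 and 16 and Observation 2.

### 5.5 The degree in two variables

**Lemma 17.** Let $E\ge2$ and $k=E(E+3)/2$. Then $\mathrm{BPIneq}_{2,E}$ contains a horn tree of depth $k$ with the following additional property. For each $w$ of length $k-1$ there is $\delta_w>0$ such that each point with $0<x<\delta_w$ lies in only countably many of the sets $T_{wa}$.

*Proof.* By rescaling $y$, we may work in the rectangle $[0,1]\times[0,2^E+1]$. Let $m_1,\dots,m_k$ be the polynomials $(1+x)^iy^j$ with $i+j\le E$, other than $y$ itself. For small $c\in\mathbb R^k$, the polynomial
$$y-(1+x)^E-\sum_l c_lm_l(x,y)$$
has the sign of $y-g_c(x)$ on the rectangle, where $g_c(x)$ is analytic in $(c,x)$ by the implicit function theorem.

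At $c=0$, the derivative of $g_c$ with respect to $c_l$ is $m_l(x,(1+x)^E)=(1+x)^{n_l}$. The exponents $n_l=i+Ej$ are pairwise distinct. The matrix $\big(\binom{n_l}{i}\big)_{0\le i<k,\,1\le l\le k}$ is row-equivalent to a Vandermonde matrix, and so is invertible. By the inverse function theorem, we can use the first $k$ Taylor coefficients as parameters. For some $\rho>0$ we thus obtain, among the $g_c$, an analytic family
$$f_a(x)=(1+x)^E+\sum_{i<k}a_ix^i+O(x^k),\qquad a\in[-\rho,\rho]^k .$$

The nodes of length $j\le k$ are the elements of $(-\rho,\rho)^j$. To a node with $0<|w|<k$ we attach the condition
$$f_{(w,-\rho,0,\dots,0)}(x)\le y\le f_{(w,\rho,0,\dots,0)}(x).$$
To a node of length $k$ we attach $y=f_w(x)$. Let $T_w$ be defined by the conditions of all non-empty prefixes of $w$. If $|w|=k$, comparing Taylor coefficients shows that $(t,f_w(t))\in T_w$ for all small $t>0$. For these $t$ we add a child $wt$ with the condition $x=t$.

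If $w=(a_0,\dots,a_{j-1})$ with $j<k$, then on $T_{wa}$ we have
$$y=(1+x)^E+\sum_{i<j}a_ix^i+ax^j+O(x^{j+1}).$$
So this is a horn tree. For $|w|=k-1$ and all small $x>0$, the function $a\mapsto f_{wa}(x)$ is analytic and takes different values at $0$ and $\rho/2$. Its fibres are countable, which is the additional property.

Each condition is a pair of inequalities of degree at most $E$. To obtain $U_w$, multiply each pair defining $T_w$ by an arbitrary positive number, and pad the system to $k+1$ pairs with zero polynomials. ∎

**Proposition 18.** $\mathrm{BPIneq}_{2,e+1}\not\le_W\mathrm{BPIneq}_{2,e}$ for all $e\ge1$.

*Proof.* Assume that there is a reduction. Apply Lemma 8 to the tree of Lemma 17 with $E=e+1$. The sets $S_w$ lie in the plane.

First, the boundary of $S_w$ lies on finitely many curves of degree at most $e$. To see this, take systems whose solution sets converge to $S_w$, including the four inequalities of the unit square. Along a subsequence, each polynomial is either always zero, or converges after normalization to a non-zero polynomial. Consider a closed disc on which none of these limits has a zero. It is eventually contained in the solution sets or eventually disjoint from them. So its centre is not a boundary point of $S_w$.

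Second, for $|w|=k-1$ there are only countably many $a$ such that $\kappa(\operatorname{int}S_{wa})$ reaches the axis. In each rational disc $B\subseteq S_\epsilon$, fix, if possible, a point $z_B$ whose image under $\kappa$ satisfies $0<x<\delta_w$. For each $a$ in question, some $z_B$ lies in $S_{wa}$, and then $\kappa(z_B)\in T_{wa}$. Each $B$ accounts for only countably many $a$.

Remove these nodes and their children. We are left with a horn tree in which $\kappa(\partial S_w)$ reaches the axis whenever $|w|=k$.

Now take a polynomial $P$ of norm $1$ and degree at most $e$, reals $\alpha<\beta$, and $i\le e$. They define an *arc*: the set of $(z_1,z_2)$ such that $\alpha<z_1<\beta$, the polynomial $P(z_1,\cdot)$ is non-zero, and $z_2$ is its $i$-th smallest real root. We also allow the two coordinates to be exchanged. The arcs form a semialgebraic family with a parameter set of dimension $e(e+3)/2+2$.

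By cylindrical decomposition, $\partial S_w$ is a finite union of arcs and points. For $|w|=k$, the image of one of these arcs under $\kappa$ reaches the axis. Lemma 13 gives $k\le e(e+3)/2+2$. But $k=e(e+3)/2+e+2$. ∎

Lemma 17 and Propositions 14 and 18 prove the two-variable part of Theorem 6.

## 6 Upper bounds

We show that the obstruction from Section 5 disappears for linear inequalities, and also in dimension one. Both cases pass through the same auxiliary problem. For $d\ge1$, let $\Delta=\{s\in[0,1]^d\mid\sum s_i\le1\}$.

**Definition 19.** An instance of $\mathrm{Shr}_d$ specifies finitely many copies of $\Delta$ and a bound on the number of *events*. The events are then announced at arbitrary times. An event either deletes a copy, or replaces its current simplex by a $d$-dimensional simplex inside it with real algebraic vertices. Some copy is never deleted. A solution is such a copy, together with a point of its final simplex.

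### 6.1 From inequalities to shrinking simplices

**Proposition 20.** $\mathrm{Lin}[d]\le_W\mathrm{Shr}_d$ for $d\ge 1$, and $\mathrm{Pol}[1]\le_W\mathrm{Shr}_1$. The second reduction works for any family of solution sets $F(c)\subseteq[0,1]^n$ whose graph is closed and is given by a parameter-free first-order formula, on the inputs where $F(c)$ is non-empty and of dimension at most one.

*Proof.* We treat the *linear case* and the *curved case* (where $d=1$) together. We use the $\ell^1$-norm. A *hull* is the convex hull of $d+1$ points, not necessarily distinct.

In the linear case, a map is *simple* if it is affine. In the curved case, a path is *simple* if each coordinate and each form $\pm x_1\pm\dots\pm x_n$ is constant or strictly monotone along it.

*Step 1: Charts.* Let $D$ be the semialgebraic set of valid coefficient vectors of the given format. We claim that there are polynomials $h_1,\dots,h_R$ and a number $M$ with the following property. On each set $D_\sigma=\{c\in D\mid\operatorname{sign}h(c)=\sigma\}$ there are continuous semialgebraic maps
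$$\gamma_{\sigma,i}:D_\sigma\times\Delta\to[0,1]^n\qquad(1\le i\le M)$$
such that the maps $\gamma_{\sigma,i}(c,\cdot)$ are simple and the union of their images is $F(c)$.

In the linear case, $F(c)$ is a union of boundedly many hulls. Their vertices can be chosen as semialgebraic, hence piecewise continuous, functions of $c$.

In the curved case, Hardt triviality and triangulation give finitely many paths, possibly constant, which cover $F(c)$ and are jointly continuous in $(c,s)$ over each piece of a finite partition of $D$. Take a cylindrical decomposition adapted to the sets where the relevant forms are locally increasing, decreasing or constant in $s$. It cuts the paths into simple ones, at points that vary continuously over each cell. Rescale these to $[0,1]$.

In both cases, refine the partition to sign conditions and repeat maps to get a common $M$. This proves the claim.

There is also a number $L$ such that every set
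$$\{s\in\Delta\mid \operatorname{dist}(\gamma_{\sigma',l}(c',s),\,\gamma_{\sigma,i}(c,I_0))\le\delta\},\tag{1}$$
where $I_0\subseteq\Delta$ is a hull, is a union of at most $L$ hulls. In the linear case, (1) is a projection of a polytope defined by boundedly many inequalities. In the curved case, it is a closed subset of $[0,1]$ from a fixed semialgebraic family.

The required properties are first-order. So by (S1) we can find all these data, with algebraic parameters, by exhaustive search.

*Step 2: Approximating the input.* From a name of $c\in D$ we compute algebraic points $c_m\in D_{\sigma_m}$ converging to $c$, such that $\sigma_m$ changes at most $R$ times and:

- (a) each point of $F(c_{m+1})$ is within $2^{-m}$ of $F(c_m)$;
- (b) if $\sigma_{m+1}=\sigma_m$, then $|\gamma_{\sigma_m,i}(c_{m+1},s)-\gamma_{\sigma_m,i}(c_m,s)|\le2^{-m}$ for all $i$ and $s$.

For an open rational box $B$, let $\sigma(B)$ give $h_j$ its sign on $B$ if it has no zero there, and $0$ otherwise. At stage $m$, search for a box $B_m\ni c$ of diameter at most $2^{-m}$ inside the previous box, and for an algebraic $c_m\in B_m\cap D_{\sigma(B_m)}$. We require (a) and (b) to hold for every possible $c_{m+1}\in B_m\cap D$, which is decidable.

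For all sufficiently small boxes, $c$ itself has the properties required of $c_m$, by upper semicontinuity of $F$ and continuity of the charts. By (S1), so does an algebraic point. Thus the search succeeds. Since the boxes are nested, each entry of $\sigma_m=\sigma(B_m)$ changes at most once.

*Step 3: Pieces.* A *piece* is a triple $(J,i,\theta)$, where $J\subseteq\Delta$ is a $d$-dimensional simplex, $i\le M$, and $\theta:J\to\Delta$ is continuous and semialgebraic. In the linear case $\theta$ is affine, and in the curved case it is constant or strictly monotone. At stage $m$, a piece defines the simple map
$$\varphi_m=\gamma_{\sigma_m,i}(c_m,\theta(\cdot)):J\to F(c_m).$$
We maintain the invariant that, for each $i$, the hulls $\theta(J)$ of the pieces with index $i$ cover $\Delta$. Then the images of the maps $\varphi_m$ cover $F(c_m)$.

We start with the pieces $(\Delta,i,\mathrm{id})$. If $\sigma_{m+1}=\sigma_m$, we keep all pieces. Otherwise put $\delta=2^{-m}$, and replace each piece by at most $ML$ children, as follows. For each $l\le M$, let $\psi=\gamma_{\sigma_{m+1},l}(c_{m+1},\cdot)$. Using (1), write $\{s\mid\operatorname{dist}(\psi(s),\varphi_m(J))\le\delta\}$ as a union of at most $L$ hulls $I$. For each $I$ we construct a child $(J',l,\theta')$ with
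$$J'\subseteq J,\qquad\theta'(J')=I,\qquad|\psi\circ\theta'-\varphi_m|\le4\delta\ \text{ on }J'.\tag{2}$$
By (a), this preserves the invariant.

In the linear case, let $I$ be the hull of $s_0,\dots,s_d$. Since $J$ is $d$-dimensional, there are affinely independent $u_0,\dots,u_d\in J$ with $|\varphi_m(u_j)-\psi(s_j)|\le2\delta$. Let $J'$ be their hull, and let $\theta'$ be the affine map sending $u_j$ to $s_j$.

In the curved case, choose a form $\tau=\sum\pm x_j$ whose summands are all non-decreasing along $\varphi_m$. Put $f=\tau\circ\varphi_m$ and $g=\tau\circ\psi|_I$. Then $|\varphi_m(u)-\varphi_m(u')|=|f(u)-f(u')|$. Comparing $\psi(s)$ with a nearest point of $\varphi_m(J)$ gives
$$|\psi(s)-\varphi_m(u)|\le|g(s)-f(u)|+2\delta\qquad(s\in I,\ u\in J).$$
Each value of $g$ is within $\delta$ of $f(J)$. So there is an interval $J'=[u_0,u_1]\subseteq J$ with $u_0<u_1$, $|f(u_0)-\min g|\le2\delta$ and $|f(u_1)-\max g|\le2\delta$.

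If $f$ or $g$ is constant, let $\theta'$ be any affine surjection from $J'$ onto $I$. Otherwise let $\theta'=g^{-1}\circ A\circ f$, where $A$ is the increasing affine bijection from $f(J')$ to $g(I)$. Either way $|g\circ\theta'-f|\le2\delta$, and (2) follows.

By (S1), all these choices can be made effectively, with algebraic parameters.

*Step 4: The reduction.* Use one copy of $\Delta$ for each sequence in $\{1,\dots,M\}\times\{1,\dots,ML\}^R$. The first entry names an initial piece. At each change of $\sigma_m$, the next entry names a child of the current piece. We shrink the copy to the simplex of that child, or delete the copy if there is no such child. By the invariant, some copy survives.

A solution gives a line of descent of pieces and a point $s$ in all their simplices. We can compute the points $\varphi_m(s)\in F(c_m)$. By (b) and (2), $|\varphi_{m+1}(s)-\varphi_m(s)|\le4\cdot2^{-m}$. So we can compute their limit, which lies in $F(c)$ because the graph of $F$ is closed. ∎

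### 6.2 From shrinking simplices to games with few rows

The next proof combines the sum of games from [14] with the idea, found in [3], of making a finite choice by shrinking an interval.

**Proposition 21.** $\mathrm{Shr}_d\le_W\mathrm{Lin}[d]$, $\ \mathrm{Shr}_1\le_W\mathrm{BPIneq}_{1,2}$, and $\mathrm{Shr}_d\le_W\mathrm{Bim}_{2^{2d+1}}$.

*Proof.* For each possible event we reserve some polynomials, and keep approximating them as $0$. If the event occurs, we turn them into small positive multiples of whichever polynomials we need.

In this way we compute, for each copy $i$, finitely many affine functions $g_{i,j}:[0,1]^d\to[-1,1]$, including the zero function. The last simplex of copy $i$, whether it is deleted or not, is the set where all $g_{i,j}\le0$.

For the first reduction, use one system for each copy. An extra variable is fixed to a value that identifies the copy, and an extra inequality becomes unsatisfiable if the copy is deleted.

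For the second, place the copies as disjoint closed intervals in $[0,1]$. Each gap and each event removes at most two open intervals. An interval $(\alpha,\beta)$ is removed by a positive multiple of $(x-\alpha)(x-\beta)\ge0$.

For the third, we may assume that there are at least two copies. For non-empty sets $A$ of copies, define words $W_A$ as follows. Let $W_{\{i\}}=i$, and for larger $A$ let $W_A$ be the concatenation of the words $W_{A\setminus\{i\}}$ for $i\in A$. Write the word for the set of all copies as $i_0i_1\dots i_B$.

We keep track of an occurrence of $W_A$ in this word, where $A$ is the set of copies not yet deleted. At each deletion we pass to the appropriate subword. The final occurrence occupies some positions $\alpha,\dots,\beta$, all of which carry surviving copies. As above, we compute affine functions $g'_j$ on $[0,1]$, including the zero function, such that all $g_j'(u)\le0$ exactly if $\alpha\le Bu\le\beta$.

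The rows of our game are the vertices of $[0,1]\times[0,1]^d\times[0,1]^d$. We write $(u,s^0,s^1)$ for the mean of the row player's strategy. A column is a triple $(j,(b_0,j_0),(b_1,j_1))$, where $b_\nu\in\{0,\dots,B\}$ has parity $\nu$. Put
$$V=g_j'(u)+g_{i_{b_0},j_0}(s^0)+g_{i_{b_1},j_1}(s^1).$$
The row player receives $-V$, and the column player receives $V+3\sum_{\nu}(2Bub_\nu-b_\nu^2)$. Both expressions are affine in $(u,s^0,s^1)$, so they define a bimatrix game.

Consider an equilibrium. Each of the three components of a played column maximizes its own part of the column player's payoff. Each of $u,s^0,s^1$ minimizes the expectation of its own summand of $V$.

So the expectation of $g_j'(u)$ equals $\max_jg_j'(u)$. It is at most the expectation of $g_j'(\alpha/B)$, which is at most $0$. Hence $\alpha\le Bu\le\beta$.

Compute an integer $b$ with $|Bu-b|<3/4$. Then $\alpha\le b\le\beta$, so copy $i_b$ survives. Let $\nu$ be the parity of $b$. Any other $b'$ of this parity has $(Bu-b')^2>(Bu-b)^2+1$. Choosing $b'$ instead of $b$ loses more than $3$ in the additional term of the column player's payoff, and gains at most $2$ in $V$. Hence every played column has $b_\nu=b$.

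The argument used for $u$ now shows that $s^\nu$ lies in the final simplex of copy $i_b$. We answer $(i_b,s^\nu)$. ∎

Propositions 20 and 21 give the one-variable part of Theorem 6. With Observation 2, they also give the reductions in Theorem 4. The non-reductions in Theorem 4 follow from Theorem 3 and Observation 2.

## 7 Open questions and a remark

The eight-row games of Proposition 21 can have many tied columns, and thus equilibrium sets of large dimension. We therefore do not know whether $\mathrm{Nash}_3[1]\le_W\mathrm{Nash}_2[1]$.

Our horns need unbounded degree. From $\mathrm{BPIneq}_{2,e}\le_W\mathrm{Lin}[d]$ with $e\geq 2$ we only obtain $d(d+1)\ge e(e+3)/2$. Is there a $d$ with $\mathrm{BPIneq}_{2,2}\le_W\mathrm{Lin}[d]$? We also leave open whether the quadratic bound in Proposition 14 is optimal.

Irrational equilibria play no part in our separation. Whenever its parameters are rational, a game from Proposition 16 has a rational equilibrium. This agrees with the discussion of Bubelis' construction in [6].

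## 8 Consequences of the classification

The first consequence constrains any reduction between the unrestricted problems.

**Corollary 22.** For each $k\ge1$ there is a three-player game with rational payoffs and at most $6k+9$ actions per player, whose equilibria form a topological disc, with the following property. Every continuous reduction of $\mathrm{Nash}_3$ to $\mathrm{Nash}_2$, if there is one, sends each name of this game to a bimatrix game whose set of equilibria has dimension greater than $\sqrt k-1$.

*Proof.* Take the root instance of Proposition 16. Describe the equilibria of bimatrix games as in Observation 2, and apply Proposition 14. ∎

Crook and Pauly ask for a better understanding of when oracle calls really have to be sequential. If the number of calls is bounded, then polynomial inequalities in two variables already provide an example, and so do three-player games.

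**Corollary 23.** For all $r$ and all $d\geq 1$, we have $\mathrm{Nash}_r[d]\le_W\mathrm{Bim}_8^{(d)}$ and $\mathrm{BPIneq}_d\le_W\mathrm{BPIneq}_1^{(d)}$. In contrast, $\mathrm{Nash}_3[2]\not\le_W\mathrm{Bim}_m^{\,n}$ and $\mathrm{BPIneq}_2\not\le_W\mathrm{BPIneq}_1^{\,n}$ for all $m$ and $n$.

*Proof.* The non-reductions follow from Observation 2 and Theorems 3 and 6. For the reductions, by Propositions 20 and 21 it suffices to show $\mathrm{Pol}[d]\le_W\mathrm{Pol}[d-1]\star\mathrm{Shr}_1$ for $d\ge2$.

Given an instance $c$ in $n$ variables, we compute a vector $\ell\in[0,1/n]^n$ whose entries are algebraically independent over $\mathbb Q(c)$. To do so, we keep shrinking a rational box while searching for integer polynomials $P$ such that $P(c,\cdot)$ is not the zero polynomial. Whenever we find one, we pass to a closed sub-box with non-empty interior on which $P(c,\cdot)$ has no zero.

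The sets $\{\ell\cdot x\mid x\in F(c)\}\subseteq[0,1]$ have a closed semialgebraic graph. By Proposition 20, one call to $\mathrm{Shr}_1$ gives an element $t$ of this set. We add the equation $\ell\cdot x=t$ to each system.

The new solution set is non-empty. Suppose that it has dimension $d$. Decompose $F(c)$ into cells defined over the real closure of $\mathbb Q(c)$. The new set contains a non-empty open part of a $d$-dimensional cell, and hence two distinct points $x,x'$ that are algebraic over $\mathbb Q(c)$. Then $\ell\cdot(x-x')=0$ contradicts the choice of $\ell$. ∎

Finally, the dimension of the set of equilibria says exactly how many divisions three-player games can carry out at once.

**Corollary 24.** For $k\ge1$, we have $\mathrm{AoUC}^k\le_W\mathrm{Nash}_3[d]$ if and only if $k\le d$. In particular, $\mathrm{Nash}_3[d]<_W\mathrm{Nash}_3[d+1]$ for all $d$.

*Proof.* Necessity follows from Proposition 10. For sufficiency, apply Lemma 15 to $Q_{x_i}=a_i-b_ix_i-o_i$ and $Q_{o_i}=x_i-1-o_i$ for $i\le k$.

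If $\mu>0$ at a stationary vector, then all $x_i<1$ and all $o_i=0$, which forces $\mu=0$. So $\mu=0$. Now $x_i>1$ would give $o_i>0$ and $Q_{x_i}<0$. The stationary vectors are therefore exactly those with $o_i=0$, $x_i\in[0,1]$ and $b_ix_i=a_i$ for all $i$. They form a set of dimension at most $k$. ∎
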